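# The Price of Power in Wireless Utility Maximization: Scaling Laws for Large Wyner Networks with Log-Normal Shadowing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much transmit power a large wireless network needs to become interference-limited. We consider sum logarithmic SINR maximization, sum inverse SINR minimization and sum logarithmic reliability maximization. Our networks have equal weights, unit direct gains and noise, nearest-neighbor interference and i.i.d. log-normal cross gains. For a fixed network with a power budget $P$ per user, the gap to the noise-free optimum is of order $1/P$. We show that this law fails, for arbitrarily weak shadowing, when the number of users first tends to infinity. On odd rings, the gap per user is asymptotic to an explicit constant over $\log^2P$ for all three problems, and the dual price of power is of order $1/\log^3P$. In hexagonal networks, the gap is at least $P^{-\theta-o(1)}$ for an explicit $\theta<1$. For the inverse SINR problem it is also smaller than every inverse power of $\log P$, although the exact planar rate remains open. On binary trees, we find the exact exponent for the inverse SINR and reliability problems under individual or total power constraints.**

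***Index Terms*—Network utility maximization, power control, shadowing, Wyner model, matrix balancing, taut string.**

## I. Introduction

Utility maximization in wireless networks is limited by two scarce resources: transmit power and the tolerance of receivers to interference. As the power budget grows, power stops being scarce and the network becomes interference-limited. Designs that neglect noise rely on reaching this regime quickly.

In Kelly's framework [1], scarcity is measured by dual prices. The framework was carried over to wireless power control in [2]. The authors in [3] combined it with the nonlinear Perron-Frobenius theory to treat three problems, whose objectives are the logarithmic Signal-to-Interference-plus-Noise Ratio (SINR), the inverse SINR and the logarithmic reliability. In each problem, they normalize the dual vector $\boldsymbol\lambda$ of the power constraints and absorb the noise into a rank-one matrix of size $1/P$. The normalization discards the number $\mathbf 1^\top\boldsymbol\lambda$, which is the total price of power. How large is this number? A perturbation of size $1/P$ suggests that the price, and the utility still to be gained from more power, are both of order $1/P$. We show that this is correct for a fixed network and wrong for a large one.

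The transition to the interference-limited regime was analyzed in [4] for max-min utilities in a fixed network, and the saturation of cooperative networks was studied in [5]. The closest work that we know is [6], which treats power control in large lattices, including Wyner's model [7]. Its authors fix an SINR target, take reciprocal gains with randomly erased users, and relate infeasibility to the Anderson model. Here the SINRs are optimized, so infeasibility does not arise. Without noise, two of our problems reduce to matrix scaling and matrix balancing. The authors in [8] studied the scaling of a random matrix by comparison with the scaling of its mean. In our sparse networks the optimal powers drift far from those of the mean network, and we quantify the cost of confining them between the noise floor and the budget.

For the model of Section II, our contributions are as follows.

- On rings, we obtain the asymptotics of the gap and the price, with exact constants, for all three problems.
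- In hexagonal networks, we prove a polynomial penalty relative to the $1/P$ law for all three problems. For the inverse SINR problem, we also prove that the plane is strictly better than the ring.
- On binary trees, we show for two of the problems that the exponent formula found in the plane is exact, with a different variance parameter.

Section II gives the model, and Section III defines the gap and the price. Section IV states the scaling laws, Section V evaluates them, and Section VI concludes. The proofs are in the Appendix.

Logarithms are natural, $\mathbf 1$ is the all-one vector, and $\operatorname{avg}$ is an arithmetic mean. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The positive constants $c,C$ may change from line to line but do not depend on $P$ or the network size. "With high probability" means with probability tending to one.

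## II. System Model

We place $L$ users on the vertices of a graph and write $j\sim l$ for adjacent users. We consider three families of graphs:

1) the *ring* of odd length $L$;
2) the *hexagonal network* $(\mathbb Z/N\mathbb Z)^2$, in which the neighbors of a user are at offsets $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$;
3) the complete *binary tree*.

The direct gains and noise powers equal one. The cross gain is $F_{lj}=e^{X_{lj}}$ if $j\sim l$, and zero otherwise. The $X_{lj}$ are independent $\mathcal N(\mu,\sigma^2)$ variables with $\sigma>0$. In particular, $X_{lj}$ and $X_{jl}$, which describe different propagation paths, are independent.

For a power vector $\mathbf p$ and a threshold $\beta>0$, the SINR and the reliability under Rayleigh fading are
$$\mathsf{SINR}_l(\mathbf p)=\frac{p_l}{(\mathbf{Fp})_l+1},\qquad \Psi_l(\mathbf p)=e^{-\beta/p_l}\prod_{j\sim l}\Big(1+\frac{\beta F_{lj}p_j}{p_l}\Big)^{-1}.$$

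The power constraints are $\mathbf a_l^\top\mathbf p\le P$ for all $l$, where the $\mathbf a_l$ are the columns of a doubly stochastic matrix $\mathbf A$. Individual constraints correspond to $\mathbf A=\mathbf I$, and a total constraint to $\mathbf A=\mathbf{11}^\top/L$. In every case, the feasible set $\mathcal P$ satisfies
$$\{\mathbf p\le P\mathbf 1\}\subseteq\mathcal P\subseteq\{\mathbf 1^\top\mathbf p\le LP\}.\tag{1}$$

## III. The Gap and the Price of Power

With equal weights, the three problems in [3] minimize over $\mathcal P$ the costs
$$\text{(LS)}\ -\sum_l\log\mathsf{SINR}_l,\qquad \text{(IS)}\ \sum_l\frac1{\mathsf{SINR}_l},\qquad \text{(LR)}\ -\sum_l\log\Psi_l .$$
We consider (LS) only on rings and hexagonal networks.

Let $\phi=\log\mathbf p$ and $(\nabla\phi)_{lj}=\phi_j-\phi_l$. The cost of user $l$ is $c_l(X+\nabla\phi)+\nu_l$, with the following interference and noise parts.

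| Problem | $c_l(y)$ | $\nu_l$ |
|---|---|---|
| (LS) | $\log\sum_{j\sim l}e^{y_{lj}}$ | $\log(1+1/(\mathbf{Fp})_l)$ |
| (IS) | $\sum_{j\sim l}e^{y_{lj}}$ | $1/p_l$ |
| (LR) | $\sum_{j\sim l}\log(1+\beta e^{y_{lj}})$ | $\beta/p_l$ |

Each total cost is strictly convex in $\phi$. Denote the optimal power by $\mathbf p^\star=e^{\phi^\star}$ and the optimal value by $V(P)$. As $P\to\infty$, the value decreases to $V(\infty)=\inf_\phi\sum_lc_l(X+\nabla\phi)$.

Let $\boldsymbol\lambda^\star$ be an optimal dual vector for the constraints $\log(\mathbf a_l^\top\mathbf p/P)\le0$. We define the *gap* and the *price of power* per user by
$$\Delta_L(P)=\frac{\mathbb E[V(P)-V(\infty)]}{L},\qquad \Lambda_L(P)=\frac{\mathbb E[\mathbf 1^\top\boldsymbol\lambda^\star]}{L}.$$
For (LS), summing the stationarity conditions gives $\mathbf 1^\top\boldsymbol\lambda^\star=\sum_l1/((\mathbf{Fp}^\star)_l+1)$ [3, Appendix F]. The price is then the average share of noise in the interference-plus-noise.

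*Lemma 1:* The noise-free cost $\sum_lc_l(X+\nabla\phi)$ has a minimizer $\phi^\circ$, unique up to an additive constant. For fixed $\mathbf F$, we have $V(P)-V(\infty)=\Theta(1/P)$. Moreover, for every $t>0$,
$$\frac{\Delta_L(P)-\Delta_L(Pe^{t})}{t}\le\Lambda_L(P)\le\frac{\Delta_L(Pe^{-t})-\Delta_L(P)}{t}.\tag{2}$$

*Remark 1:* Size and randomness alone do not break the $1/P$ law. If $\mathbf F$ is any symmetric matrix, then $\mathbf p=P\mathbf 1$ minimizes both parts of the cost in (IS) and (LR). The gap per user is then exactly $1/P$ and $\beta/P$ respectively.

From now on, we let $L\to\infty$ first and $P\to\infty$ second. A statement about $\Delta(P)$ or $\Lambda(P)$ is asserted for both the lower and the upper limit in $L$. We write $R=\log P$.

## IV. Scaling Laws

### A. Ring Networks

On a ring, the noise-free optimum $\phi^\circ$ behaves like a random walk. The budget and the noise floor confine $\phi$ to a strip of width about $R$. The cheapest correction that keeps a random walk in a strip is a taut string, whose energy was determined in [9], [10].

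*Theorem 1:* On odd rings, for any doubly stochastic $\mathbf A$,
$$\Delta(P)\sim\frac{\pi^2K\sigma^4}{12\log^2P},$$
where
$$K=\begin{cases}1,&\text{for (LS)},\\[2pt] \tfrac12e^{\mu-\sigma^2/4},&\text{for (IS)},\\[2pt] \tfrac14\big(1+e^{\sigma^2/4}\cosh(\mu+\log\beta)\big)^{-1},&\text{for (LR)}.\end{cases}$$

*Remark 2:* The constant does not depend on $\mathbf A$. To leading order, pooling all the budgets on a ring gains nothing.

### B. Hexagonal Networks

The interference parts of all three costs depend on $X$ and $\phi$ only through $X+\nabla\phi$. This yields the next lemma. It is an instance of the statistical tilt symmetry of disordered systems [11], which also underlies work on random-field surfaces [12].

*Lemma 2:* Let $U$ be a proper subset of the users, and let $\mathbf L_U$ be the principal submatrix of the graph Laplacian indexed by $U$. Up to an additive constant, $\phi^\circ=h+m$. Here $h$ vanishes outside $U$ and is centered Gaussian on $U$ with covariance $\frac{\sigma^2}{2}\mathbf L_U^{-1}$, and $m$ is independent of $h$.

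In the plane, $h$ is logarithmically correlated. Its peaks consume the budget and its valleys suffer from noise. To state the resulting bound, define for $s>0$
$$\theta_{\rm ind}(s)=\begin{cases}\dfrac1{(1+s)^2},&s\le1,\\[8pt] \dfrac1{4s},&s\ge1,\end{cases}\qquad \theta_{\rm tot}(s)=\begin{cases}\dfrac1{1+2s^2},&s\le1,\\[8pt] \dfrac1{4s-1},&s\ge1.\end{cases}$$
Both exponents are strictly less than one.

*Theorem 2:* In hexagonal networks, let $s^2=\sigma^2/(16\sqrt3\,\pi)$. Let $\theta=\theta_{\rm ind}(s)$ if $\mathbf A=\mathbf I$, and $\theta=\theta_{\rm tot}(s)$ for a general doubly stochastic $\mathbf A$. Then
$$\Delta(P)\ge P^{-\theta-o(1)}\ \ \text{for (IS)},\qquad \Delta(P)\ge P^{-\frac{1+2\theta}{2+\theta}-o(1)}\ \ \text{for (LS) and (LR)}.$$

An upper bound also requires control of the part $m$, which is a nonlinear function of the gains. For (IS), we obtain this control from a moment inequality for the balanced gains $Z_{lj}=F_{lj}e^{\phi^\circ_j-\phi^\circ_l}$. Balancing minimizes only the sum of the gains, yet it increases none of their higher moments.

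*Lemma 3:* For (IS) in a hexagonal network, $\mathbb E Z_{lj}^q\le\mathbb EF_{lj}^q$ for all $q\ge1$.

*Theorem 3:* For (IS) in hexagonal networks and any doubly stochastic $\mathbf A$, we have $\Delta(P)=O((\log P)^{-k})$ for every $k$.

*Remark 3:* For (IS), the plane thus lies strictly between a fixed network and the ring. The bounds in Theorems 2 and 3 do not match. We have not proved a polynomial upper bound in the plane, nor any planar upper bound for (LS) or (LR).

### C. Tree Networks

On a tree the noise-free optimum is exactly Gaussian, and the method of Theorem 2 is tight.

*Theorem 4:* On binary trees, let $s^2=\sigma^2/(4\log2)$. For (IS) and (LR), $\Delta(P)=P^{-\theta+o(1)}$, where $\theta=\theta_{\rm ind}(s)$ under individual constraints and $\theta=\theta_{\rm tot}(s)$ under a total constraint.

The change of formula at $s=1$ comes from the freezing transition of polymers on trees [13]. We can now answer the question of Section I.

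*Corollary 1:* The price of power satisfies the following.

1) In the setting of Theorem 1, $\Lambda(P)\sim\pi^2K\sigma^4/(6\log^3P)$.
2) For (IS) in the setting of Theorem 2, $\Lambda(P)\ge P^{-\theta-o(1)}$ and $\Lambda(P)=O((\log P)^{-k})$ for every $k$.
3) In the setting of Theorem 4, $\Lambda(P)=P^{-\theta+o(1)}$.

## V. Numerical Examples

We evaluate the asymptotic formulas for (IS) with 8 dB shadowing, that is, $\sigma=1.842$. The table omits constants and $o(1)$ terms in the exponents.

| Network | Gap, individual constraints | Gap, total constraint |
|---|---|---|
| Fixed or reciprocal | $P^{-1}$ | $P^{-1}$ |
| Hexagonal | at least $P^{-0.70}$ | at least $P^{-0.93}$ |
| Binary tree | $P^{-0.23}$ | $P^{-0.29}$ |
| Ring | $(\log P)^{-2}$ | $(\log P)^{-2}$ |

Under individual constraints, each tenfold reduction of the gap costs, on average in the limit, 10 dB in a fixed network. It costs at least 14 dB in the plane and about 44 dB on the tree. On the ring, the budget *measured in decibels* must be multiplied by $\sqrt{10}$. The transition on the tree occurs at 7.2 dB of shadowing.

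## VI. Conclusion

We studied the price of power in the three utility maximization problems of [3], for nearest-neighbor networks with i.i.d. log-normal cross gains. The limits of large size and large power lead to different laws when taken in different orders. We obtained exact asymptotics on rings, exact exponents for two of the problems on trees, and a polynomial penalty in the plane. The exact planar rate is the main open question.

## Appendix

### A. Proof of Lemma 1

For (IS) and (LR), let $W(y)=e^y$ and $W(y)=\log(1+\beta e^y)$ respectively. For an edge $e$ oriented from $l$ to $j$, put
$$M_e=\tfrac12(X_{lj}+X_{jl}),\qquad \xi_e=\tfrac12(X_{jl}-X_{lj}),\qquad t_e=\phi_j-\phi_l-\xi_e.$$
The two directions of the edge together cost $2W(M_e)+D_e(t_e)$, where
$$D_e(t)=W(M_e+t)+W(M_e-t)-2W(M_e).\tag{3}$$
This function is strictly convex and coercive, which gives existence and uniqueness of $\phi^\circ$.

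For (LS), the graph is regular, so the noise-free cost equals
$$\sum_l\Big(\log\sum_{j\sim l}e^{X_{lj}+\phi_j}-\operatorname*{avg}_{j\sim l}\phi_j\Big).\tag{4}$$
Each term is strictly convex and coercive in the differences of $\phi$ among the neighbors of $l$. These differences determine $\phi$ up to a constant, because the graph is connected and not bipartite.

Scaling $e^{\phi^\circ}$ to have maximum $P$ gives $V(P)-V(\infty)=O(1/P)$. The matching lower bound follows from the noise part, since $p_l\le LP$. Finally, the sensitivity inequality for convex programs [14, Sec. 5.6] gives $V(Pe^t)\ge V(P)-t\,\mathbf 1^\top\boldsymbol\lambda^\star$ for all real $t$. This proves (2). ∎

### B. Energy of the Taut String [9], [10]

Let $B$ be a Brownian motion with variance $\tau^2$ per unit time, and fix $\omega>0$. Let $J(T,\omega)$ be the minimum of $\int_0^Tz'(t)^2dt$ subject to $|z-B|\le\omega$ on $[0,T]$ and $z(0)=0$. As $T\to\infty$,
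$$\frac{J(T,\omega)}{T}\to\frac{\pi^2\tau^4}{24\,\omega^2}\quad\text{in }L^q\text{ for every }q<\infty.\tag{5}$$
The same holds under the extra condition $z(T)=B(T)$. The convergence is proved in [9], and the constant is identified in [10].

If the condition $z(0)=0$ is dropped, (5) still holds in probability. To see this, fix a finite-energy path $z_0$ in the tube on $[0,1]$ with $z_0(0)=0$, and replace $z$ on $[0,1]$ by $tz+(1-t)z_0$. The square root of the energy increases by an amount bounded independently of $T$.

### C. Proof of Theorem 1

*1) Reduction to a chain.* Up to a term independent of $\phi$, each cost has the form
$$\sum_k\big(D_k(t_k)+\nu_k\big),\qquad t_k=\phi_{k+1}-\phi_k-\xi_k.\tag{6}$$
Here the $\xi_k$ are i.i.d. $\mathcal N(0,\tau^2)$, and the $D_k$ are i.i.d. even convex functions that vanish at zero and are independent of $\xi$.

For (IS) and (LR), this follows from (3), with $\tau^2=\sigma^2/2$. For (LS), relabel the odd ring in steps of two. Each receiver then hears two consecutive transmitters $k$ and $k+1$, with log-gains $X$ and $X'$, and we give it the index $k$. By (4), $D_k(t)=\log\cosh(t/2)$, $\xi_k=X-X'$ and $\tau^2=2\sigma^2$.

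Let $\kappa_k=D_k''(0)$ and $\bar\kappa=1/\mathbb E[1/\kappa_k]$. We have $\kappa_k=1/4$ for (LS), and $\kappa_k=2W''(M_k)$ with $M_k\sim\mathcal N(\mu,\sigma^2/2)$ otherwise. A direct calculation gives $\bar\kappa\tau^4=K\sigma^4$.

In all cases $|D_k'''|\le D_k''$, so
$$\kappa_k\big(e^{-|t|}-1+|t|\big)\le D_k(t)\le\tfrac12\kappa_kt^2e^{|t|}.\tag{7}$$
We also have
$$D_k(t_k)+\nu_k\ge\tfrac12(Y_k-\phi_k),\tag{8}$$
where $Y_k$ equals $-X$, $0$ and $\log\beta$ for (LS), (IS) and (LR) respectively. For (LS), this uses $e^{X'+\phi_{k+1}}+1\ge2e^{(X'+\phi_{k+1})/2}$. For the others, it uses $e^x\ge x/2$.

Choosing every $t_k$ equal to $-\operatorname{avg}\xi$ shows that $\mathbb E\min_\phi\sum_kD_k(t_k)=O(1)$. Hence $L\Delta_L(P)$ is the expected minimum of (6) over $\mathcal P$, up to $O(1)$.

Fix a small $\delta>0$, and then a large $T$.

*2) Lower bound.* Fix a large integer $q$, and let $n=\lceil TR^2/q\rceil$ and $\eta=n/R^2$. Cut the ring into blocks of $qn+1$ consecutive indices. Each block contains $q$ segments of $n$ edges.

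By (1), at most $Le^{-\delta R}$ blocks contain a user with $\phi_k>(1+\delta)R$. This is a vanishing fraction of the blocks, and we discard them. With high probability, all $Y_k$ in a given block exceed $-\delta R/2$. If such a block contains a user with $\phi_k<-\delta R$, then it costs at least $\delta R/4$ by (8). This exceeds the bound (10) below for large $R$.

It remains to treat a block on which $-\delta R\le\phi\le(1+\delta)R$. For a segment $I$, put $x_I=R^{-1}\sum_It_k$. The following hold with high probability, simultaneously for all such $\phi$:
$$\min_k\kappa_k\ge R^{-1/10},\qquad \sum_I\frac1{\kappa_k}=(1+o(1))\frac n{\bar\kappa},\qquad |x_I|\le R^{1/5}.$$
The lower bound in (7) implies $D_k(t)\ge ut-(1+o(1))u^2/(2\kappa_k)$ for all $t$, whenever $u/\kappa_k\to0$. Taking $u=\bar\kappa x_I/(\eta R)$ on $I$ gives
$$\sum_{\rm block}D_k(t_k)\ge(1-o(1))\,\frac{\bar\kappa}2\sum_I\frac{x_I^2}{\eta}.\tag{9}$$

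Embed the partial sums of $\xi_k/R$ in a Brownian motion $B$ at the times $k/R^2$. Let $z$ be piecewise linear with increments $-x_I$ over intervals of length $\eta$. At the segment endpoints, $B-z$ equals $\phi/R$ up to a constant. After a shift of $z$, we therefore have $|z-B|\le\frac12+\delta$ at these points.

For large $q$, with probability at least $1-\delta$, the path $B$ oscillates by at most $\delta$ on every segment. In that case $|z-B|\le\frac12+2\delta$ on $[0,T]$. The last sum in (9) is the energy of $z$. By Appendix B, on an event that depends only on the gains of the block and the embedding and has probability at least $1-3\delta$, the block costs at least
$$(1-\delta)\frac{\bar\kappa}{2}\cdot\frac{\pi^2\tau^4T}{24(\frac12+2\delta)^2}.\tag{10}$$
Dividing by the block length $(1+o(1))TR^2$ and letting $\delta\to0$ proves the lower bound.

*3) Upper bound.* Now use segments of $n=\lceil R\rceil$ edges and blocks of $n'=n\lceil TR^2/n\rceil$ edges. Set $\phi=R/2$ at all block endpoints and on the leftover part of the ring.

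Within a block, embed the partial sums of $\xi_k$ at integer times in a Brownian motion $B$ independent of the $D_k$. Let $z$ be the taut string of half-width $(\frac12-\delta)R$ that agrees with $B$ at both ends, and let $J$ be its energy. Brownian scaling and (5) give, for large $T$,
$$\mathbb EJ\le(1+\delta)\frac{\pi^2\tau^4n'}{24(\frac12-\delta)^2R^2},\qquad \mathbb EJ^{20}=O(1).$$
Call the block good if $J\le R^{1/4}$, all $\kappa_k$ lie in $[R^{-1/10},R^{1/10}]$, and $B$ oscillates by at most $R^{3/4}$ on every segment. A block is bad with probability $O(R^{-5})$. On a bad block, set $\phi=R/2$. By the Cauchy-Schwarz inequality, this contributes $O(n'R^{-5/2})=o(1)$ to the expected interference cost of a block.

On a good block, let $x_I$ be the increment of $z$ over the segment $I$, and let $\rho_I=\sum_I1/\kappa_k$. Define $\phi$ by
$$t_k=-\frac{x_I}{\kappa_k\rho_I},\qquad k\in I.$$
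Since $|x_I|\le\sqrt{nJ}=O(R^{5/8})$, we have $t_k\to0$ uniformly. At the segment endpoints, $\phi=R/2+B-z$. Thus $\phi$ returns to $R/2$ at the end of the block, and $\delta R/2\le\phi\le R$ throughout for large $R$. This power vector is feasible by (1), and its expected noise cost per user is $O(e^{-\delta R/2})$.

By (7),
$$\sum_ID_k(t_k)\le(1+o(1))\frac{x_I^2}{2\rho_I}\le(1+o(1))\frac{n}{2\rho_I}\int_Iz'^2 .$$
The harmonic mean $n/\rho_I$ is independent of $z$. It converges to $\bar\kappa$ in $L^1$, because it is dominated by the arithmetic mean. The expected cost of a block is therefore at most $(1+o(1))\bar\kappa\,\mathbb EJ/2+o(1)$. Dividing by $n'$ and letting $\delta\to0$ completes the proof. ∎

### D. Proof of Lemma 2

Project $X-\mu\mathbf 1$ orthogonally onto the gradients of the functions supported in $U$. This gives $X=X'-\nabla h$, where $h$ and $X'$ are independent. The density of $h$ is proportional to $\exp(-|\nabla h|^2/2\sigma^2)$. Each edge appears in both directions, so $|\nabla h|^2=2h^\top\mathbf L_Uh$, which gives the stated covariance.

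Since $X+\nabla\phi=X'+\nabla(\phi-h)$, the minimizer for $X$ equals $h$ plus the minimizer $m$ for $X'$. ∎

### E. Spread of the Noise-Free Powers in the Plane

Let $\mathcal B_r$ be a translate of $\{-r,\dots,r\}^2$, with $N>4r+3$, and let $s$ be as in Theorem 2. Put $\chi=2s^2$ if $s\le1$, and $\chi=4s-2$ if $s\ge1$. We show that, with high probability as $r\to\infty$, uniformly in $N$,
$$\operatorname*{avg}_{\mathcal B_r}e^{\phi^\circ}\cdot\operatorname*{avg}_{\mathcal B_r}e^{-\phi^\circ}\ge r^{2\chi-o(1)},\qquad \max_{\mathcal B_r}e^{\phi^\circ}\cdot\operatorname*{avg}_{\mathcal B_r}e^{-\phi^\circ}\ge r^{4s+\chi-o(1)}.\tag{11}$$

Apply Lemma 2 with $U=\mathcal B_{2r}$. The simple random walk on our lattice has a step covariance matrix of determinant $1/3$, so its potential kernel is $\frac{\sqrt3}{\pi}\log(1+|x|)+O(1)$. The Green function $6\mathbf L_U^{-1}(x,y)$ is the expected potential kernel from the exit point to $y$, minus that from $x$ to $y$ [15, Secs. 4.4, 4.6]. Hence
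$$\operatorname{Cov}(h_x,h_y)=4s^2\log\frac r{1+|x-y|}+O(1),\qquad x,y\in\mathcal B_r.\tag{12}$$

Let $S$ be a deterministic set containing at least half of the points of $\mathcal B_r$ and no others. We use the moment method of Gaussian multiplicative chaos [16]. Fix $0<b<1/s$, and put $g=bh$, $\gamma=2sb<2$ and
$$\mathcal M=r^{-2}\sum_{x\in S}e^{g_x-\operatorname{Var}(g_x)/2}.$$
A Gaussian change of measure gives, for $0<\epsilon<1$,
$$\mathbb E\mathcal M^{1+\epsilon}=r^{-2}\sum_{x\in S}\mathbb E\Big(r^{-2}\sum_{y\in S}e^{g_y-\operatorname{Var}(g_y)/2+\operatorname{Cov}(g_x,g_y)}\Big)^{\epsilon}.$$

Fix $x$, and let $\mathcal M_k$ be the part of the expression in parentheses with $re^{-k}<1+|x-y|\le re^{1-k}$. Let $Y$ be the average of $g$ over $\{v\in\mathcal B_r:1+|x-v|\le re^{1-k}\}$. By (12), both $\operatorname{Var}Y$ and $\operatorname{Cov}(Y,g_y)$ equal $\gamma^2k+O(1)$ for these $y$. Thus $\mathbb E[\mathcal M_ke^{-Y}]\le Ce^{(\gamma^2/2-2)k}$, and Hölder's inequality gives
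$$\mathbb E\mathcal M_k^\epsilon\le\big(\mathbb E\mathcal M_ke^{-Y}\big)^\epsilon\big(\mathbb Ee^{\epsilon Y/(1-\epsilon)}\big)^{1-\epsilon}\le C\exp\Big[\epsilon k\Big(\frac{\gamma^2}{2(1-\epsilon)}-2\Big)\Big].$$
For small $\epsilon$ this is summable in $k$. Subadditivity of $t\mapsto t^\epsilon$ then gives $\mathbb E\mathcal M^{1+\epsilon}\le C$. Since $\mathbb E\mathcal M\ge c$, the variable $\mathcal M$ lies in a fixed compact subset of $(0,\infty)$ with probability bounded below.

The function $\Phi(b)=\log\sum_Se^{bh_x}$ is an $O(\sqrt{\log r})$-Lipschitz function of standard Gaussian variables. Gaussian concentration [17] therefore yields
$$\Phi(b)/\log r\to2+2s^2b^2\quad\text{in probability, uniformly in }S.$$
Now $\Phi$ is convex, and its slopes are at most $\max_Sh$. Using secants with both endpoints just below $1/s$, we obtain, with high probability,
$$\max_Sh\ge(4s-o(1))\log r,\qquad \Phi(1)\ge(2+\chi-o(1))\log r.$$

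Finally, condition on $m$, and let $\bar m$ be its median on $\mathcal B_r$. Apply these bounds to $h$ on $\{m\ge\bar m\}$ and to $-h$ on $\{m\le\bar m\}$. The factors $e^{\pm\bar m}$ cancel, and (11) follows. ∎

### F. Proof of Theorem 2

Let $\zeta=4s+\chi$ if $\mathbf A=\mathbf I$, and $\zeta=2\chi$ otherwise, so that $\theta=2/(\zeta+2)$. Set
$$r=\lfloor P^{1/(\zeta+2)}\rfloor\ \text{ for (IS)},\qquad r=\lfloor P^{1/(2\zeta+6)}\rfloor\ \text{ for (LS) and (LR)}.$$
Fix a small $\delta>0$ and put $\varepsilon=r^{\zeta-\delta}/P$. It suffices to show that $\Delta_L(P)\le\varepsilon$ is impossible for large $P$ and $N>4r+3$. Suppose that it holds, and note that $\varepsilon r^2\le r^{-\delta}$. We write $\lesssim$ for inequalities up to a factor $r^{o(1)}$.

Let $y^\star=X+\nabla\phi^\star$, $y^\circ=X+\nabla\phi^\circ$ and
$$d_l=c_l(y^\star)-c_l(y^\circ)-\langle c_l'(y^\circ),\,y^\star-y^\circ\rangle\ge0 .$$
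The linear terms sum to zero by the optimality of $\phi^\circ$. Hence $V(P)-V(\infty)=\sum_l(d_l+\nu_l)$, with $\nu_l$ evaluated at $\mathbf p^\star$.

Center the boxes at a uniformly random user. By Markov's inequality and (1), with probability at least $1/2$,
$$\sum_{\mathcal B_{2r}}(d_l+\nu_l)\le C\varepsilon r^2,\qquad \sum_{\mathcal B_{2r}}p_l^\star\le CPr^2.\tag{13}$$
With high probability, (11) holds and all $|X_{lj}|\le(\log r)^{2/3}$ in $\mathcal B_{2r}$. Fix an outcome with all these properties.

*1) The powers are not small.* We claim that
$$\sum_{\mathcal B_{r+2}}1/p_j^\star\lesssim\varepsilon r^2.\tag{14}$$
For (IS) and (LR), this is immediate from (13).

For (LS), let $Q_{lj}=F_{lj}p_j/(\mathbf{Fp})_l$. Then $d_l$ is the relative entropy of the row $Q^\circ_l$ with respect to the row $Q^\star_l$. The optimality of $\phi^\circ$ says that $Q^\circ$ is doubly stochastic, so each $j$ has a neighbor $l$ with $Q^\circ_{lj}\ge1/6$. Since $d_l\to0$, Pinsker's inequality gives $Q^\star_{lj}\ge1/7$. Since also $\nu_l\to0$,
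$$1/p_j^\star\le7F_{lj}/(\mathbf{Fp}^\star)_l\le14F_{lj}\nu_l.$$
Each $l$ is used at most six times, which proves (14).

*2) The difference $\psi=\phi^\star-\phi^\circ$ is nearly constant.* For (IS), an edge on which $\psi$ has increment $t$ contributes to $\sum_ld_l$ the amount
$$Z_{lj}(e^t-1-t)+Z_{jl}(e^{-t}-1+t)\ge\sqrt{Z_{lj}Z_{jl}}\;t^2=\sqrt{F_{lj}F_{jl}}\;t^2 .$$
The inequality follows by comparing second derivatives. The sum of $(\nabla\psi)^2$ over the edges of $\mathcal B_r$ is thus $\lesssim\varepsilon r^2\le r^{-\delta}$.

For the other two problems, (13) and (14) show that every ratio of optimal powers in $\mathcal B_{r+2}$ is $\lesssim\varrho$, where $\varrho=\varepsilon Pr^4$.

For (LR), this gives $W''(y^\star_{lj})\gtrsim1/\varrho$. Since $|W'''|\le W''$, the contribution of the edge to $d_l$ is at least $c\,W''(y_{lj}^\star)\min(t^2,1)$.

For (LS), it gives $Q^\star_{lj}\gtrsim1/\varrho$ for $l\in\mathcal B_{r+1}$ and $j\sim l$. The inequality $x\log x-x+1\ge c\min(\log^2x,1)$ implies
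$$d_l\ge c\sum_{j\sim l}Q^\star_{lj}\min\big(\log^2(Q^\star_{lj}/Q^\circ_{lj}),1\big).$$
Here $\log(Q^\star_{lj}/Q^\circ_{lj})$ equals $\psi_j$ minus a number depending only on $l$. Hence $d_l\gtrsim\varrho^{-1}\min((\psi_j-\psi_k)^2,1)$ for any two neighbors $j,k$ of $l$. In a hexagonal network, any two adjacent users have a common neighbor.

In both cases, we conclude that
$$\sum_{\text{edges of }\mathcal B_r}\min\big((\nabla\psi)^2,1\big)\lesssim\varrho\,\varepsilon r^2=r^{2\zeta+6-2\delta}/P\le r^{-2\delta}.$$
For large $r$, the truncation at one is therefore inactive. The effective resistance between any two vertices of a square grid of radius $r$ is $O(\log r)$ [18, Ch. 2]. It follows that the oscillation of $\psi$ on $\mathcal B_r$ tends to zero in all three problems.

*3) Contradiction.* By the previous step, (11) also holds for $\phi^\star$. By (13) and (14), its first product is $\lesssim P\varepsilon$. If $\mathbf A=\mathbf I$, so is its second product. In either case $r^\zeta\lesssim P\varepsilon=r^{\zeta-\delta}$, which is false for large $P$. ∎

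### G. Proof of Lemma 3

Let $e,f$ denote directed edges, and let $\mathbf Z=\operatorname{diag}(Z_e)$. Let $\Pi$ be the orthogonal projection onto the range of $\mathbf Z^{1/2}\nabla$. The optimality condition is $\nabla^\top Z=0$, and implicit differentiation gives
$$\frac{\partial(\nabla\phi^\circ)}{\partial X}=-\mathbf Z^{-1/2}\,\Pi\,\mathbf Z^{1/2}.\tag{15}$$
Up to sign, the $(e,f)$ entry is the current through $f$ when a unit current is sent between the endpoints of $e$ in the network with conductances $Z$. Its modulus is at most one. Hence $\log Z$ is Lipschitz in $X$, and all moments of $Z_e$ are finite.

Put $\Gamma_{ef}=((\mathbf I-\Pi)_{ef})^2$. This matrix is symmetric, and its row sums are at most one. By (15), the squared norm of the gradient of $\log Z_e$ with respect to $X$ is $\sum_f\Gamma_{ef}Z_f/Z_e$.

We now adapt Herbst's argument [17]. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le2\sigma^2\mathbb E|\partial u/\partial X|^2$ gives
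$$\sum_e\operatorname{Ent}(Z_e^q)\le\frac{\sigma^2q^2}2\,\mathbb E\sum_{e,f}\Gamma_{ef}Z_e^{q-1}Z_f\le\frac{\sigma^2q^2}2\sum_e\mathbb EZ_e^q .$$
The last step uses $Z_e^{q-1}Z_f\le(1-1/q)Z_e^q+Z_f^q/q$.

The symmetries of the network act transitively on the directed edges, so all $Z_e$ have the same law. Therefore, for $q\ge1$,
$$\frac{d}{dq}\log\|Z_e\|_q=\frac{\operatorname{Ent}(Z_e^q)}{q^2\,\mathbb EZ_e^q}\le\frac{\sigma^2}2=\frac d{dq}\log\|F_e\|_q .$$
Comparing $\phi^\circ$ with $\phi=0$ gives $\mathbb EZ_e\le\mathbb EF_e$. Integrating from $q=1$ proves the lemma. ∎

### H. Proof of Theorem 3

By Lemma 3 and the identity $Z_{lj}Z_{jl}=F_{lj}F_{jl}$, each positive or negative moment of $Z_e$ is bounded uniformly in $N$. The same then holds for each exponential moment of $(\nabla\phi^\circ)_e=\log Z_e-X_e$. By symmetry, $\mathbb E(\nabla\phi^\circ)_e=0$.

*1) A fluctuation bound.* Let $g$ be a deterministic function supported on $n$ directed edges. We claim that, for $q\ge2$ and $\delta>0$,
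$$\|\langle g,\nabla\phi^\circ\rangle\|_q\le C_{q,\delta}\,n^\delta|g|.\tag{16}$$
As in stochastic homogenization [19], we estimate the sensitivity to the gains. By the Gaussian inequality $\|u-\mathbb Eu\|_q\le C_q\||\partial u/\partial X|\|_q$ [20] and by (15), it suffices to bound the vector $\mathbf Z^{1/2}\Pi\mathbf Z^{-1/2}g$.

Its coordinates $f$ with $Z_f\le n^{2\delta}$ have Euclidean norm at most $n^\delta|\mathbf Z^{-1/2}g|$. By Minkowski's inequality, this quantity has $L^q$ norm at most $C_qn^\delta|g|$. The remaining coordinates have Euclidean norm at most
$$\sum_e|g_e|\,Z_e^{-1/2}H_e^{1/2},\qquad H_e=\sum_f\Pi_{fe}^2\,Z_f\,\mathbb 1\{Z_f>n^{2\delta}\}.$$
The matrix $(\Pi_{fe}^2)$ is symmetric with row sums at most one. Jensen's inequality and averaging over $e$ therefore give
$$\mathbb EH_e^q\le\mathbb E\big[Z_e^q\,\mathbb 1\{Z_e>n^{2\delta}\}\big].$$
By Lemma 3, this decays faster than every power of $n$. The Cauchy-Schwarz inequality and $\sum_e|g_e|\le\sqrt n\,|g|$ now prove (16).

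*2) A feasible power vector.* Let $r=\lceil R^k\rceil$. Let $\bar\phi_x$ be the average of $\phi^\circ$ over the box of radius $r$ centered at $x$, and put $u=\phi^\circ-\bar\phi$.

Both $(\nabla\bar\phi)_e$ and $u_x$ have the form $\langle g,\nabla\phi^\circ\rangle$ with $n=O(r^2)$. For the first, $g$ is an average over translates of $e$, so $|g|\le1/r$. For the second, $g$ is a unit flow between $x$ and the uniform distribution on the box. The resistance bound in Appendix F allows us to take $|g|^2=O(\log r)$. With $\delta$ small, (16) gives
$$\|(\nabla\bar\phi)_e\|_4\le Cr^{-1/2},\qquad \|u_x\|_q\le C_qR^{1/2}.$$

Let $\phi_x$ be $R/2$ plus the truncation of $u_x$ to $[-R/4,R/4]$. This vector is feasible, and its noise cost per user is at most $P^{-1/4}$.

Put $t=\nabla\phi-\nabla\phi^\circ$. We have $t_e=-(\nabla\bar\phi)_e$ unless an endpoint of $e$ is truncated, which has probability $O(R^{-q/2})$. In all cases, $|t_e|\le|(\nabla\bar\phi)_e|+2|(\nabla\phi^\circ)_e|$. By Jensen's inequality, $t_e$ thus has bounded exponential moments.

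Since $\sum_eZ_et_e=0$, the interference cost exceeds $V(\infty)$ by $\sum_eZ_e(e^{t_e}-1-t_e)$. By Hölder's inequality, each term has expectation at most
$$\mathbb E\big[Z_ee^{|t_e|}t_e^2\big]\le C\|t_e\|_4^2\le C\big(r^{-1}+R^{-q/8}\big).$$
Taking $q=8k$ completes the proof. ∎

### I. Proof of Theorem 4

On a tree, all $t_e$ in (3) can be zero at once. Hence $\phi^\circ$ is a branching random walk with step variance $\sigma^2/2$, and
$$V(P)-V(\infty)=\min_{\mathcal P}\Big(\sum_eD_e(t_e)+\sum_l\nu_l\Big).$$
Define $\chi$ and $\zeta$ as in Appendices E and F, using the present value of $s$. Choose $k$ so that $r=2^{k/2}$ is within a constant factor of $P^{1/(\zeta+2)}$. Consider the bottom subtrees of height $k$. Each has $r^2$ leaves, and the walk from its root to a leaf has variance $4s^2\log r$.

*1) Lower bound.* For the walk started at the root of such a subtree, $\log\sum_{\rm leaves}e^{b\phi^\circ}/\log r$ converges almost surely. The limit is $2+2s^2b^2$ for $0<b\le1/s$, and $4sb$ for $b\ge1/s$ [13], [21]. By symmetry, (11) therefore holds on the leaves with high probability.

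Suppose that $\Delta_L(P)\le\varepsilon=r^{\zeta-\delta}/P$. A uniformly random bottom subtree satisfies the analogue of (13) with probability at least $1/2$. With high probability, all its $\kappa_e=D_e''(0)$ are at least $r^{-o(1)}$. By (7), $D_e(t)\ge\kappa_e\min(t^2,1)/3$, so $\sum_et_e^2\lesssim r^{-\delta}$ on the subtree.

Its paths have at most $2k$ edges, so $\phi^\star-\phi^\circ$ has vanishing oscillation there. Step 3 of Appendix F gives a contradiction.

*2) Upper bound.* On each bottom subtree, let $u$ be the walk started from zero at its root, with its values truncated to $[-4s\log r,\,4s\log r]$. Put $u=0$ elsewhere. A given user is truncated with probability at most $2r^{-2}$.

Take $\mathbf p$ proportional to $e^u$. Then $|t_e|\le|\xi_e|$ on every edge. Moreover, $t_e=0$ except on edges with a truncated endpoint and on the fraction $O(r^{-2})$ of edges outside the subtrees. By Hölder's inequality, the expected value of $\sum_eD_e(t_e)/L$ is at most $r^{-2+o(1)}$.

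Let $b=\min(1,1/s)$. The inequality $\min(x,y)\le bx+(1-b)y$ gives
$$\mathbb Ee^{\pm u_l}\le1+r^{2s^2b^2+4s(1-b)}=1+r^\chi.$$
Under individual constraints, take $\mathbf p=Pr^{-4s}e^u$. Under the total constraint, take $\mathbf p=Pe^u/\operatorname{avg}e^u$, and apply the law of large numbers to the independent subtrees, on which $u$ is bounded. In both cases, the expected noise cost per user is $O(r^\zeta/P)=O(r^{-2})$ as $L\to\infty$. Since $r^{-2}$ is of order $P^{-\theta}$, the theorem follows. ∎

### J. Proof of Corollary 1

For the ring, take $t=\epsilon R$ in (2), apply Theorem 1, and let $\epsilon\to0$.

In the other two cases, the upper bounds follow from (2) with $t=1$. For the lower bounds, take $t=P^\epsilon$. Theorem 3 or Theorem 4 gives $\Delta(Pe^t)=O(P^{-2})$, so (2) yields $\Lambda(P)\ge P^{-\theta-\epsilon-o(1)}$. Letting $\epsilon\to0$ completes the proof. ∎
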